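# The continuum limit of the TVL1-L2 model with Haar wavelets: a sharp transition to anisotropic total variation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The TVL1-L2 model reconstructs an image from partial Fourier data by penalizing its isotropic total variation (TV) plus τ times the ℓ₁ norm of its wavelet coefficients. We ask whether this regularizer remains isotropic at high resolution. For periodic n×n images and the full orthonormal Haar basis, we compute its Γ-limit as n tends to infinity through powers of two. If τ → 0 and τ log₂ n → c, the limit is a total variation with an explicit Wulff shape. This shape is a disc only for c = 0, and it is a square exactly when c ≥ 4 − 2√2. We also compute the limit of the quadratic penalty approximation used in alternating minimization, for penalty parameters β growing at least like a power of n, and determine when the two limits agree. For β proportional to n, they agree if and only if c ≥ 4. Finally, fix positive model weights and finitely many Fourier coefficients of a real image, including its mean. Then every limit of the reconstructions is piecewise constant on a dyadic grid with O(1 + 1/τ) cells.**

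***Index Terms*—total variation, Haar wavelet, partial Fourier data, Γ-convergence, anisotropy, quadratic penalty.**

## I. Introduction

Let $u\in\mathbb R^N$, $N=n^2$, represent a periodic $n\times n$ image. Let $\mathcal F$ be the unitary discrete Fourier transform, $P$ a selection of frequencies, and $y$ the data observed at those frequencies. A standard reconstruction model in magnetic resonance imaging [9], [10] is

$$\min_u\ \sum_i\|D_iu\|+\tau\|\Psi^\top u\|_1+\frac\lambda2\|P\mathcal Fu-y\|^2, \tag{1}$$

where $D_iu\in\mathbb R^2$ is the forward difference at pixel $i$ and $\Psi$ is an orthonormal wavelet basis. Yang, Zhang and Yin [14] solve (1) by alternating minimization of

$$\sum_i\Big(\|w_i\|+\frac\beta2\|w_i-D_iu\|^2\Big)+\tau\|z\|_1+\frac\beta2\|z-\Psi^\top u\|^2+\frac\lambda2\|P\mathcal Fu-y\|^2 \tag{2}$$

over $(w,z,u)$, and they prove convergence for fixed $n$ and $\beta$. Their tests with both regularizers use the Haar basis, $\tau=1$ and a final value $\beta=2^{10}$, for $n=256$ and $n=512$.

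The Euclidean norm in the first term of (1) is there to make the cost of an edge independent of its orientation. We ask whether this property survives the addition of the Haar term as $n$ grows. We also ask how fast $\beta$ must grow for (2) to describe the same model as (1).

### A. Total variation and wavelet penalties

Without the wavelet term, the scaled regularizer in (1) Γ-converges to isotropic TV; see [5]. Limits of finite-range lattice energies satisfying a coarea formula are computed in [4]. The Haar term is not of this kind, since it couples all $\log_2n$ scales.

Cohen, DeVore, Petrushev and Xu [6] showed that the Haar coefficients of a planar function of bounded variation lie in weak $\ell_1$. Consequently the two regularizers in (1) are comparable, on images of mean zero, up to a factor of order $\log n$. This suggests the scale $\tau\sim1/\log n$, but it does not identify a limit. Relations between Haar shrinkage and TV are studied in [13]. Sauer and Stock [12] use rescaled Haar coefficients to approximate the gradient and the TV of smooth functions.

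The closest Γ-convergence results known to us are the following two. Cai, Dong, Osher and Shen [3] treat undecimated wavelet frames, weighted so that they approximate differential operators. Dobrosotskaya and Bertozzi [7] obtain anisotropic perimeters from a Ginzburg–Landau energy whose wavelet term is quadratic and built on a regular wavelet. Neither covers (1), where a decimated $\ell_1$ term acts with equal strength at every scale. We know of no earlier computation of the limit of (1) or (2) with a Haar term.

### B. The limit of the TVL1-L2 model

Suppose that $\tau\to0$ and $\tau\log_2n\to c<\infty$. On a smooth image with gradient $\xi$, Taylor expansion gives the energy density $\|\xi\|+\frac c4\|\xi\|_1$ for (1). This is not the density that governs minimizers. A ramp pays $\frac\tau4\|\xi\|_1$ at every Haar level. A staircase with steps on dyadic lines pays nothing at the fine levels, but its TV is $\|\xi\|_1$. The two patterns can also be mixed.

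Our main result shows that for (1) no other pattern does better, including oscillating patterns whose Haar coefficients cancel. For (2) with $\beta=o(n)$ a third pattern becomes useful, in which each step is spread over lines whose positions have atypical binary digits. Table I lists the limits. There $U_2$ is the unit disc, $U_\infty=[-1,1]^2$, $H_b$ is the Huber function, and $\mu(a)\in(0,a/4]$ is defined in Section II.

TABLE I
Limit density when $\tau\to0$ and $\tau\log_2n\to c<\infty$

| Penalty parameter | Limit density $\sigma(\xi)$ | $\sigma$ is the $\ell_1$ norm iff |
|---|---|---|
| $\beta/n\to\infty$, or model (1) | support function of $U_\infty\cap(U_2+\frac c4U_\infty)$ | $c\ge4-2\sqrt2$ |
| $\beta/n\to b\in(0,\infty)$ | $\min_\eta\{\Vert\xi-\eta\Vert_1+H_b(\eta)+\frac c4\Vert\eta\Vert_1\}$ | $c\ge4$ |
| $\beta=n^{a+o(1)}=o(n)$, $0<a\le1$ | $\min\{1,c\mu(a)\}\Vert\xi\Vert_1$ | $c\ge1/\mu(a)$ |

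If $\tau>0$ is fixed and $\beta$ grows at least like a power of $n$, the limit is anisotropic TV plus $\tau$ times the Haar $\ell_1$ norm. Thus any such $\beta$ is large enough, whereas pure TV requires $\beta/n\to\infty$.

### C. Notation

Let $n=2^J$ and $h=1/n$. Pixel $i\in\{1,\dots,n\}^2$ is the square $h(i_1-1,i_1]\times h(i_2-1,i_2]$ of the torus $\mathbb T^2$, and indices are taken modulo $n$. We set $(D^{(1)}u)_i=u_{i+e_1}-u_i$, define $D^{(2)}$ likewise, and let $D=(D^{(1)};D^{(2)})$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean.

Let $V_k$ be the space of functions constant on dyadic squares of side $2^{-k}$, and let $\Pi_k$ be the averaging projection onto it. We identify $\mathbb R^N$ with $V_J$. The Haar system consists of the constant $1$ and, for each level $l\ge0$, the three usual functions with values $\pm2^l$ on each dyadic square of side $2^{-l}$. Its elements in $V_k$ form a basis $\mathcal H_k$, and the columns of $\Psi$ are $h\psi$ for $\psi\in\mathcal H_J$. Define

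$$B(u)=\sum_\psi\Big|\int u\psi\Big|,\qquad TV_1(u)=|\partial_1u|(\mathbb T^2)+|\partial_2u|(\mathbb T^2).$$

On $V_J$ these equal $h\|\Psi^\top u\|_1$ and $h\|Du\|_1$. We use standard facts about BV from [1] and about Γ-convergence from [2]. By convention, $0\cdot\infty=0$.

### D. Organization

Section II introduces the scaled regularizer and its limit. Section III states the convergence theorem, and Section IV applies it to Fourier data. Section V concludes. The longer proofs are in the appendices.

## II. The scaled model and its limit

### A. Primal and dual forms

Let the weights $\tau_n\ge0$ and $\beta_n\in(0,\infty]$ depend on $n$. Define $R_n(u)$ as $h$ times the minimum over $(w,z)$ of (2) without its data term. The value $\beta_n=\infty$ gives the regularizer of (1). Minimizing coordinate by coordinate shows that

$$R_n(u)=h\max_{\|p_i\|\le1,\ \|g\|_\infty\le\tau_n}\Big\{\langle p,Du\rangle+\langle g,\Psi^\top u\rangle-\frac{\|p\|^2+\|g\|^2}{2\beta_n}\Big\}. \tag{3}$$

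The Huber function $H_\beta(\xi)=\max_{\|p\|\le1}\{p\cdot\xi-\|p\|^2/(2\beta)\}$ satisfies

$$\|\xi\|-\frac1{2\beta}\le H_\beta(\xi)\le\min\Big\{\|\xi\|,\frac\beta2\|\xi\|^2\Big\},\qquad hH_\beta(h\xi)=h^2H_{\beta h}(\xi). \tag{4}$$

From (3) we obtain

$$0\le R_n(u)-h\sum_iH_{\beta_n}(D_iu)\le\tau_nB(u), \tag{5}$$

$$R_n(u+v)\le R_n(u)+TV_1(v)+\tau_nB(v). \tag{6}$$

Comparing the means of adjacent squares gives $|\partial_1\Pi_ku|(\mathbb T^2)\le2^k\|u(\cdot+2^{-k}e_1)-u\|_{L^1}$, and likewise for $\partial_2$. Hence

$$TV_1(\Pi_ku)\le TV_1(u). \tag{7}$$

### B. A digit sum

Let $d(x)$ be the distance from $x$ to $\mathbb Z$. For $t\in\mathbb Z$ put

$$S_j(t)=\sum_{l=1}^jd(t/2^l).$$

This function has period $2^j$. It measures the Haar cost, over the $j$ finest levels, of a unit edge at position $t$. Let $m_j(M)$ be the $\lceil M\rceil$-th smallest of $S_j(0),\dots,S_j(2^j-1)$, and define

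$$\mu(a)=\lim_{j\to\infty}\frac{m_j(2^{aj})}j\quad(0<a<1),\qquad\mu(a)=\frac14\quad(1\le a\le\infty).$$

*Lemma 2.1:* The following hold.

1) For all integers $t$ and $l\ge0$, we have $|S_j(t+2^l)-S_j(t)|\le1$. If $1\le l\le j$, $t_0\in2^l\mathbb Z$, $t_1=t_0+2^l$ and $t_*=(t_0+t_1)/2$, then
$$2S_j(t_*)-S_j(t_0)-S_j(t_1)=1,\qquad\max\{S_j(t_0),S_j(t_1)\}\le S_j(t_*)\le\frac{j-l+1}2.$$

2) Over one period, $S_j$ has mean $j/4$. The proportion of $t$ with $|S_j(t)-j/4|\ge\epsilon j$ is at most $2e^{-2\epsilon^2j}$.

3) The limit defining $\mu$ exists. The function $\mu$ is continuous and nondecreasing, and $0<\mu(a)\le a/4$.

From now on we assume that, as $J\to\infty$,

$$\tau_n\to\bar\tau\in[0,\infty),\quad\tau_nJ\to c\in[0,\infty],\quad\frac{\beta_n}n\to b\in[0,\infty],\quad\frac{\log\beta_n}{\log n}\to a\in(0,\infty]. \tag{A}$$

If $\tau_n$ is bounded and $\beta_n$ is at least a fixed positive power of $n$, then (A) holds along a subsequence, to which all our arguments apply. Set $\kappa=c\mu(a)$. Note that $\kappa=c/4$ if $b>0$, and that $\kappa=\infty$ if $\bar\tau>0$.

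*Lemma 2.2:* Assume (A).

1) Let $0<\rho<\mu(a)$ and $j=J-o(J)\le J$. The number of $t\in\{1,\dots,n\}$ with $S_j(t)<\rho J+\sqrt J$ is $o(n)$. If $b=0$, the number with $S_j(t)<\rho J$ is $o(\beta_n)$.

2) Let $b=0$ and $\epsilon>0$. There are sets $X_n$ of nonnegative integers with $\max X_n=o(n)$ and $\beta_n=o(|X_n|)$ on which, for large $n$, the mean of $S_J$ is at most $(\mu(a)+\epsilon)J$.

Both lemmas are proved in Appendix A.

### C. The limit functional

Let $K$ be the compact convex set of pairs $(p,\gamma)\in\mathbb R^2\times\mathbb R^2$ such that

$$\|p\|\le1,\qquad\|\gamma\|_\infty\le\kappa,\qquad\|p+\gamma\|_\infty\le1.$$

If $b=0$, we also require $p=0$ and read $\|p\|^2/(2b)$ as zero. Define

$$\sigma(\xi)=\max_{(p,\gamma)\in K}\Big\{(p+\gamma)\cdot\xi-\frac{\|p\|^2}{2b}\Big\},$$

$$E(u)=\sup\int\Big(-u\operatorname{div}(p+\gamma)-\frac{\|p\|^2}{2b}\Big), \tag{8}$$

where the supremum is over smooth maps $(p,\gamma):\mathbb T^2\to K$.

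*Proposition 1:* For smooth $u$ we have $E(u)=\int\sigma(\nabla u)$, and mollification does not increase $E$. If $\kappa\ge1$ or $b=0$, then $E=\min\{1,\kappa\}TV_1$. If $b>0$ and $\kappa<\infty$, then

$$\sigma(\xi)=\min_\eta\{\|\xi-\eta\|_1+H_b(\eta)+\kappa\|\eta\|_1\}. \tag{9}$$

*Proof:* Integration by parts gives $E(u)\le\int\sigma(\nabla u)$. For the reverse inequality, choose near-maximizers that are constant on small squares and mollify them, which preserves $K$. Mollifying $u$ amounts to mollifying the test fields, and this does not increase $\int\|p\|^2$. The formula for $\kappa\ge1$ or $b=0$ follows by taking $p=0$, since always $\|p+\gamma\|_\infty\le1$. Finally, both sides of (9) are finite convex functions. Both have the conjugate $q\mapsto\min\{\|p\|^2/(2b):(p,\gamma)\in K,\ p+\gamma=q\}$. ∎

## III. Convergence analysis

For the lower bound we must turn a smooth test field in (8) into a feasible pair in (3). The next lemma shows that a field of size $G$ can be carried by Haar multipliers of size about $G/s$, provided it is attenuated on the lines where $S_j<s$.

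*Lemma 3.1:* Let $0\le k<J$, $j=J-k$ and $s>0$. Let $\varphi:\mathbb R\to[0,1]$ be $\ell$-Lipschitz, and put

$$\theta(t)=\min\{1,S_j(t)/s\},\qquad\chi(t)=\varphi(S_j(t)).$$

Let $\gamma=(\gamma^1,\gamma^2)$ be a grid field with entries bounded by $G$. Suppose that for every dyadic block $(t_0,t_1]\times(t_0',t_1']$ of side $2^l\le2^j$, the oscillations of $\gamma^1$ on $[t_0,t_1]\times(t_0',t_1']$ and of $\gamma^2$ on $(t_0,t_1]\times[t_0',t_1']$ are at most $\omega2^{l-j}$. Define

$$r_i=\big(\gamma^1_i\,\theta(i_1)\chi(i_2),\ \gamma^2_i\,\theta(i_2)\chi(i_1)\big),\qquad g=\Psi^\top D^\top r. \tag{10}$$

Then $g$ vanishes on $\mathcal H_k$, and $\|g\|_\infty\le((1+\ell)G+4\omega)/s$.

*Theorem 3.2:* Assume (A) and let $R=E+\bar\tau B$.

1) If $u_n\in V_J$ and $u_n\to u$ in $L^1$, then $\liminf R_n(u_n)\ge R(u)$.

2) For each $u\in L^2$ there are $u_n\in V_J$ with $u_n\to u$ in $L^2$ and $R_n(u_n)\to R(u)$.

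3) If $b>0$ or $\kappa>0$, every sequence $u_n\in V_J$ with $R_n(u_n)$ and $\int u_n$ bounded is precompact in $L^1$.

The proofs of Lemma 3.1 and Theorem 3.2 are in Appendices B and C. We now read off the two thresholds.

*Corollary 3.3:* Assume (A).

1) If $b=\infty$, then $\sigma$ is the support function of $W_c=U_\infty\cap(U_2+\frac c4U_\infty)$, where $W_\infty=U_\infty$. It is rotation invariant if and only if $c=0$, and $E=TV_1$ if and only if $c\ge4-2\sqrt2$.

2) The regularizers of (1) and (2), with the same $\tau_n$, have the same limit if and only if $b=\infty$ or $c\mu(a)\ge1$.

*Proof:* The formula in 1) is the definition of $\sigma$. For $c>0$ the boundary of $W_c$ contains a segment, so $W_c$ is not a disc. It is the whole square exactly when it contains $(1,1)$, that is, when $1/\sqrt2+c/4\ge1$.

In 2), the case $b=\infty$ is immediate. If $\kappa\ge1$, then $c\ge4$, and both limits are $TV_1+\bar\tau B$. Suppose instead that $b<\infty$ and $\kappa<1$, so that $\bar\tau=0$. By (4) and Proposition 1, $\sigma(te_1)\le\kappa|t|+bt^2/2<|t|$ for small $t\ne0$. The density for (1) equals $|t|$ at $te_1$. The two limits therefore differ on any nonconstant smooth function of $x_1$ with small slope. ∎

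For $0<c<4-2\sqrt2$, the set $W_c$ is a square whose corners are cut off by arcs of unit circles. Its flat sides have length $2(\kappa+\sqrt{2\kappa-\kappa^2})$, with $\kappa=c/4$. They therefore open at the rate $\sqrt c$.

The transition depends on Haar wavelets having only one vanishing moment. For a periodized Daubechies basis with at least two, the coefficients of a sampled smooth image at a scale of $m$ pixels are $O(m^3h^2)$. Then $h\|\Psi^\top u\|_1$ stays bounded on such images, and for $\tau_n\to0$ model (1) keeps its isotropic limit.

## IV. Reconstruction from partial Fourier data

Fix a set $\Omega\subset\mathbb Z^2$ containing $0$ and data $f\in\ell^2(\Omega)$, and write $Au=\hat u|_\Omega$. At resolution $n$, let $P$ select $\Omega_n=\Omega\cap(-n/2,n/2]^2$ and let $y=nf|_{\Omega_n}$. The factor $n$ is the growth of the unitary transform of a fixed image. With $A_n=hP\mathcal F$, problems (1) and (2) amount to minimizing

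$$R_n(u)+\frac{n\lambda_n}2\big\|A_nu-f|_{\Omega_n}\big\|^2. \tag{11}$$

*Theorem 4.1:* Assume (A), with $b>0$ or $\kappa>0$, and let $n\lambda_n\to\Lambda\in(0,\infty]$. If $\Lambda=\infty$, as happens for fixed $\lambda$, assume also that $\Omega$ is finite and that $f=Au_0$ for some real $u_0\in L^1$. Then every sequence of minimizers of (11) is precompact in $L^1$. Each limit point solves

$$\min_uR(u)+\frac\Lambda2\|Au-f\|^2\quad(\Lambda<\infty),\qquad\min_u\{R(u):Au=f\}\quad(\Lambda=\infty), \tag{12}$$

and the minimum values converge.

When the Haar weight does not vanish, the limits have bounded resolution.

*Theorem 4.2:* In the setting of Theorem 4.1, let $\bar\tau>0$ and let $\Omega$ be finite. There is a constant $C_\Omega$, depending only on $\Omega$, such that every solution of (12) lies in $V_k$ whenever $4^k\ge C_\Omega(1+1/\bar\tau)$.

Anisotropic TV denoising is known to preserve images that are piecewise constant on rectangles; see [8]. In Theorem 4.2 no such structure is assumed of the data, and the discrete model uses isotropic TV. Both theorems are proved in Appendix D.

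## V. Conclusion

With the Haar basis, the limit of the TVL1-L2 regularizer is governed by $\tau\log_2n$. Any positive limit of this product destroys isotropy. From $4-2\sqrt2$ on, the limiting TV is exactly the anisotropic one. From $4$ on, a penalty parameter proportional to $n$ already gives the limit of the exact model.

The tests in [14] that use both regularizers have $\tau\log_2n=8$ or $9$, above both thresholds. Our results are asymptotic in $\log_2n$, however, and we give no error bound at those sizes. We also do not treat a fixed $\beta$ as $n\to\infty$, and we have no closed form for $\mu(a)$ when $a<1$.

## Appendix A: Proofs of Lemmas 2.1 and 2.2

*Lemma 2.1, part 1.* Adding $2^l$ to $t$ leaves the terms of index $l'\le l$ unchanged. It changes the term of index $l'>l$ by at most $2^{l-l'}$. This proves the first bound.

At $t_0,t_*,t_1$, the terms with $l'<l$ vanish and the term $l'=l$ takes the values $0,\frac12,0$. The terms with $l'>l$ are affine on $[t_0,t_1]$. This gives the identity and the upper bound on $S_j(t_*)$. The lower bound follows from the identity and $|S_j(t_1)-S_j(t_0)|\le1$.

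*Part 2.* Each term has mean $1/4$. By part 1, changing one of the $j$ binary digits of $t$ changes $S_j$ by at most $1$. The bounded differences inequality [11] gives the stated estimate.

*Part 3.* Since $d$ is 1-Lipschitz, for $0\le t<2^j$ we have

$$S_{j+j'}(t+2^jt')\le S_j(t)+S_{j'}(t')+1. \tag{13}$$

Hence $m_{j+j'}(MM')\le m_j(M)+m_{j'}(M')+1$. Fekete's lemma shows that the limit exists, and taking $j=j'$ shows that $\mu$ is midpoint convex on $(0,1)$. Being monotone, it is continuous there.

For $a<1$, apply part 2 to the integers below $2^{\lceil aj\rceil+1}$ and use (13) with $t'=0$. This gives $\mu(a)\le a/4$. Part 2 also gives $\mu(a)\ge1/4-\epsilon$ whenever $2^a>2e^{-2\epsilon^2}$. Thus $\mu$ is continuous at $1$.

Finally, $d(t/2^l)\ge1/4$ when the digits of $t$ in places $2^{l-1}$ and $2^{l-2}$ differ. So at most $2\sum_{i\le4\epsilon j}\binom ji$ integers in a period satisfy $S_j\le\epsilon j$. For small $\epsilon$ and large $j$ this is less than $2^{aj}$, which proves $\mu(a)>0$. ∎

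*Lemma 2.2, part 1.* The first count follows from Lemma 2.1, since $\rho<1/4$. If $b=0$, then $a\le1$. Choose $a'<a$ with $\rho<\mu(a')$. For large $J$ we have $m_j(2^{a'j})>\rho J$. The second count is therefore at most $2^{J-j}2^{a'j}=n^{a'+o(1)}=o(\beta_n)$.

*Part 2.* If $a=1$, take $X_n=\{0,\dots,2^{j}-1\}$ with $\beta_n=o(2^j)$ and $2^j=o(n)$. By (13), the mean of $S_J$ on $X_n$ is at most $j/4+1$.

If $a<1$, choose $a'\in(a,1)$ with $\mu(a')<\mu(a)+\epsilon$, and choose $\zeta\in(a/a',1)$. Let $j=\lfloor\zeta J\rfloor$, and let $X_n$ consist of the $\lceil2^{a'j}\rceil$ integers in $[0,2^j)$ with the smallest values of $S_j$. By (13), $S_J\le m_j(2^{a'j})+1$ on $X_n$. ∎

## Appendix B: Proof of Lemma 3.1

The constant column of $\Psi$ is annihilated by $D$. Every other column has the form $m^{-1}v(i_1)v'(i_2)$ on a dyadic block $I\times I'$ of side $m=2^l$, where $I=(t_0,t_1]$ has midpoint $t_*$. Each of $v,v'$ is either the indicator of its interval or *signed*, meaning $+1$ on the first half and $-1$ on the second. At least one of them is signed.

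The corresponding entry of $g$ is the sum of

$$\frac1m\sum_{t'\in I'}v'(t')\chi(t')\,\Delta\big[\gamma^1(\cdot,t')\theta\big] \tag{14}$$

and the same expression with the coordinates exchanged. Here

$$\Delta[F]=\begin{cases}F(t_0)-F(t_1)&\text{if }v\text{ is an indicator},\\ F(t_0)-2F(t_*)+F(t_1)&\text{if }v\text{ is signed}.\end{cases}$$

If $l>j$, then $\theta$ vanishes at all three points, so the entry is zero. These columns, with the constant, make up $\mathcal H_k$.

Let $l\le j$. The map $x\mapsto\min\{1,x/s\}$ is nondecreasing and $1/s$-Lipschitz. By Lemma 2.1, the numbers $\theta(t_*)-\theta(t_0)$ and $\theta(t_*)-\theta(t_1)$ are nonnegative and have sum at most $1/s$. Hence $|\Delta[\theta]|\le1/s$ in both cases.

Replace $\gamma^1$ in (14) by one of its values on the block. Since $\theta\le(j-l+1)/(2s)$ at the three points, the error is at most

$$4\,\omega2^{l-j}\,\frac{j-l+1}{2s}\le\frac{2\omega}s.$$

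What remains is at most $G/s$ times $|m^{-1}\sum v'\chi|$. This last factor is at most $1$. If $v'$ is signed, it is at most $\ell/2$, as one sees by pairing $t'$ with $t'+m/2$ and using Lemma 2.1. The exchanged expression obeys the same bounds. Since at least one of $v,v'$ is signed, the lemma follows. ∎

## Appendix C: Proof of Theorem 3.2

### A. Lower bound

Fix a smooth map $(\bar p,\bar\gamma):\mathbb T^2\to K$, and put $\xi=\bar p+\bar\gamma$ and $G=\sup\|\bar\gamma\|_\infty$. If $\kappa>0$, scaling the test fields by a factor close to $1$ lets us assume $G<\kappa$. We then choose $\rho\in(0,\mu(a))$ with $G<c\rho$. If $\kappa=0$, then $\bar\gamma=0$, and any $\rho\in(0,\mu(a))$ will do.

Sample all fields at the points $hi$. Fix $k$ and apply Lemma 3.1 to $\bar\gamma$ with

$$s=\rho J,\qquad\varphi(x)=\min\{1,(x-s)_+/\sqrt J\}.$$

We may take $\ell=J^{-1/2}$ and $\omega=C2^{-k}$, where $C$ depends only on the Lipschitz constant of $\bar\gamma$. If $\kappa>0$ and $k$ is large, then $G+4\omega<c\rho$, so $\|g\|_\infty\le\tau_n$ for large $n$. If $\kappa=0$, then $g=0$. With $r$ as in (10), define

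$$q_i=\big(\xi^1_i\chi(i_2),\ \xi^2_i\chi(i_1)\big),\qquad p=q-r.$$

We claim that $\|p_i\|\le1$. If $S_j(i_1)\ge s$ and $S_j(i_2)\ge s$, then $p_i=(\bar p^1_i\chi(i_2),\bar p^2_i\chi(i_1))$, and the claim holds. If $S_j(i_1)<s$, then $\chi(i_1)=0$. Thus $p_i^2=0$, while

$$p^1_i=\chi(i_2)\big[(1-\theta(i_1))\xi^1_i+\theta(i_1)\bar p^1_i\big]\in[-1,1].$$

The remaining case is symmetric.

Let $g'$ equal $\tau_n\operatorname{sgn}\int u\psi$ for $\psi\in\mathcal H_k$, and zero elsewhere. Since $g$ and $g'$ have disjoint supports, $(p,g+g')$ is feasible in (3). Using $\Psi g=D^\top r$, we obtain

$$R_n(u_n)\ge\int u_n\,(nD^\top q)+\sum_{\psi\in\mathcal H_k}g'_\psi\int u_n\psi-\frac h{2\beta_n}\big(\|p\|^2+\|g\|^2+\|g'\|^2\big). \tag{15}$$

The factor $\chi$ in each component of $q$ is constant in the direction in which that component is differenced. Hence $nD^\top q$ is uniformly bounded. By Lemma 2.2, $\chi=1$ outside $o(n)$ indices, so $nD^\top q\to-\operatorname{div}\xi$ in measure. The first term of (15) therefore tends to $-\int u\operatorname{div}\xi$. The second tends to $\bar\tau B(\Pi_ku)$, and $h\|g'\|^2/\beta_n\to0$.

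Suppose $b>0$. Since $p_i=\bar p_i$ outside $o(N)$ pixels, $h\|p\|^2/\beta_n\to b^{-1}\int\|\bar p\|^2$. Since $\|g\|_\infty=O(1/J)$, we also have $h\|g\|^2/\beta_n\to0$.

Suppose $b=0$. Then $\bar p=0$, so $p$ is supported on the rows and columns where $S_j<s$. Lemma 2.2 gives $\|p\|^2=o(n\beta_n)$. Moreover,

$$\|g\|=\|D^\top r\|\le\|D^\top q\|+\sqrt8\,\|p\|=O(1)+\sqrt8\,\|p\|.$$

The last term of (15) thus tends to zero.

In both cases,

$$\liminf R_n(u_n)\ge\int\Big(-u\operatorname{div}\xi-\frac{\|\bar p\|^2}{2b}\Big)+\bar\tau B(\Pi_ku).$$

Letting $k\to\infty$ and taking the supremum over test fields proves assertion 1.

### B. Upper bound

Let $R^+(u)$ be the infimum of $\limsup R_n(u_n)$ over sequences $u_n\in V_J$ converging to $u$ in $L^2$. By a diagonal argument, this infimum is attained and $R^+$ is lower semicontinuous in $L^2$. It suffices to show $R^+\le R$.

*Case 1: $\kappa\ge1$.* By (6) and (7), the constant sequence $\Pi_ku$ gives $R^+(\Pi_ku)\le TV_1(u)+\bar\tau B(u)=R(u)$. Let $k\to\infty$.

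In the other two cases $\kappa<1$, so $c<\infty$ and $\bar\tau=0$.

*Case 2: $\kappa<1$ and $b>0$.* By Proposition 1 we may assume that $u$ is smooth. Let $\eta$ be a continuous vector field. On each dyadic square $Q$ of side $2^{-k}$, with center $x_Q$, put

$$v(x)=u(x_Q)+\eta(x_Q)\cdot(x-x_Q),$$

and let $u_n=\Pi_Jv$.

On a dyadic square $Q'\subset Q$, the three Haar coefficients of $v$ have moduli $|Q'||\eta^1(x_Q)|/4$, $|Q'||\eta^2(x_Q)|/4$ and $0$. There are $J-k$ such levels. Hence

$$\tau_nB(u_n)\to\kappa\sum_Q|Q|\,\|\eta(x_Q)\|_1.$$

By (4), the differences lying within single squares contribute $\sum_Q|Q|H_b(\eta(x_Q))$ to the Huber sum in the limit. For the other pixels we use $H_\beta\le\|\cdot\|_1$. Their limiting contribution is at most the integral of the absolute jump of $v$ over the sides of the squares. Across the right side of $Q$, this jump is $2^{-k}(\partial_1u-\eta^1)(x_Q)+o(2^{-k})$, uniformly as $k\to\infty$. The top side is analogous.

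Now apply (5) and let $k\to\infty$. Since $v\to u$ uniformly,

$$R^+(u)\le\int\big(\|\nabla u-\eta\|_1+H_b(\eta)+\kappa\|\eta\|_1\big).$$

The integrand is Lipschitz in $\eta$, so the bound extends to piecewise constant $\eta$. Choosing near-minimizers in (9) on small squares gives $R^+(u)\le\int\sigma(\nabla u)=E(u)$.

*Case 3: $\kappa<1$ and $b=0$.* By (7), it suffices to prove $R^+(v)\le\kappa TV_1(v)$ for $v\in V_k$. Take $X=X_n$ from Lemma 2.2, write $v^z=v(\cdot-hz)$, and let

$$u_n=|X|^{-2}\sum_{z\in X\times X}v^z.$$

Then $u_n\to v$ in $L^2$, and $X\subset[0,2^{J-k})$ for large $n$. The vector $D^{(1)}u_n$ is supported on at most $2^k|X|$ columns, and its entries are at most $2\|v\|_\infty/|X|$. The same holds for $D^{(2)}u_n$ with rows. By (4),

$$h\sum_iH_{\beta_n}(D_iu_n)=O(\beta_n/|X|)\to0.$$

To estimate $B(v^z)$, consider dyadic blocks of side $2^l\le2^{J-k}$ pixels. Suppose the interior of a block meets a vertical line of the shifted coarse grid but no horizontal one. Then the block has at most one nonzero coefficient, whose modulus is $d(z_1/2^l)$ times the mass of $|\partial_1v^z|$ inside the block. The symmetric statement holds for horizontal lines.

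For each $l$, at most $4^k$ blocks meet lines of both kinds, and their coefficients are at most $2^lh\|v\|_\infty$. These blocks, together with $\mathcal H_k$, contribute a bounded amount $C_v$. Therefore

$$B(v^z)\le S_J(z_1)\,|\partial_1v|(\mathbb T^2)+S_J(z_2)\,|\partial_2v|(\mathbb T^2)+C_v.$$

Averaging over $z$ and using (5) gives $R^+(v)\le c(\mu(a)+\epsilon)TV_1(v)$. Letting $\epsilon\to0$ proves assertion 2.

### C. Compactness

If $b>0$, then (4) and (5) give $h\sum_i\|D_iu_n\|\le R_n(u_n)+n/(2\beta_n)$. The sequence is bounded in BV and hence precompact in $L^1$.

Let $b=0$ and $\kappa>0$, so that $\tau_n\ge c'/J$ for some $c'>0$ and all large $n$. Put $k=\lceil2\log_2J\rceil$ and $j=J-k$. Let $z$ attain the minimum defining $R_n(u_n)$, and set $u'=\Psi z$. Then

$$B(u')\le R_n(u_n)/\tau_n=O(J),\qquad\|u_n-u'\|_{L^2}^2\le2hR_n(u_n)/\beta_n\to0.$$

A Haar function of level $l$ has $L^1$ norm $2^{-l}$, so $\|u'-\Pi_ku'\|_{L^1}\le2^{-k}B(u')\to0$. Hence $\|u_n-\Pi_ku_n\|_{L^1}\to0$, and it remains to bound $TV_1(\Pi_ku_n)$.

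Fix $\rho\in(0,\mu(a))$ and let $\delta=\min\{1/2,c'\rho/9\}$. On the columns $i_1\in2^j\mathbb Z$ set $\xi^1=\delta\operatorname{sgn}(D^{(1)}\Pi_ku_n)$, and interpolate linearly in $i_1$. Define $\xi^2$ symmetrically. Then $D^\top\xi\in V_k$ and $\|D^\top\xi\|\le4\delta2^k$. In particular,

$$h\langle\xi,Du_n\rangle=h\langle\xi,D\Pi_ku_n\rangle=\delta\,TV_1(\Pi_ku_n).$$

Apply Lemma 3.1 with $\gamma=\xi$, $\varphi\equiv1$, $\ell=0$, $G=\delta$, $\omega=2\delta$ and $s=\rho J$. It gives $\|g\|_\infty\le9\delta/(\rho J)\le\tau_n$. The field $p=\xi-r$ satisfies $\|p_i\|\le\sqrt2\,\delta\le1$, and $\|p\|^2=o(n\beta_n)$ by Lemma 2.2. Also $\|g\|\le\|D^\top\xi\|+\sqrt8\,\|p\|$. Thus (3) yields

$$R_n(u_n)\ge\delta\,TV_1(\Pi_ku_n)-o(1),$$

which proves assertion 3. ∎

## Appendix D: Proofs of Theorems 4.1 and 4.2

*Theorem 4.1.* Minimizers of (11) exist by (4), (5) and $0\in\Omega$. By (8), $R(u)<\infty$ implies $u\in BV\subset L^2$. For $v\in V_J$ and $\nu\in\Omega_n$,

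$$|(A_nv)_\nu-\hat v(\nu)|\le C\|\nu\|h\|v\|_{L^1}.$$

Thus $u_n\to u$ in $L^1$ implies that $A_nu_n\to Au$ coordinatewise. Fatou's lemma and Theorem 3.2 give the lower bound for (11). When $\Lambda=\infty$, this includes the fact that bounded objective values force $Au=f$.

If $u_n\to u$ in $L^2$, the vectors $h\mathcal Fu_n$, extended by zero, converge to $\hat u$ coordinatewise, and their norms converge by Parseval's identity. They therefore converge in $\ell^2$. For $\Lambda<\infty$, the sequences in assertion 2 of Theorem 3.2 are thus recovery sequences for (11).

Now let $\Omega$ be finite. Let $Y$ be the real vector space of data with $f_{-\nu}=\overline{f_\nu}$ whenever $\pm\nu\in\Omega$. It is the range of $A$ and contains the range of $A_n$ for large $n$. By density, $A(V_{k_0})=Y$ for some $k_0$. Let $L:Y\to V_{k_0}$ be a linear right inverse of $A$. Since $A_n\to A$ on $V_{k_0}$, for large $n$ the maps $A_n$ have uniformly bounded right inverses $L_n:Y\to V_{k_0}$.

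If $Au=f$ and $u_n$ is a recovery sequence for $R(u)$, then $u_n+L_n(f-A_nu_n)$ fits the data exactly. By (6), it is still a recovery sequence. This settles the upper bound for $\Lambda=\infty$.

The limit problem has finite value at $0$ if $\Lambda<\infty$, and at $Lf$ if $\Lambda=\infty$. So the minimum values of (11) are bounded. Since $0\in\Omega$ and $\Lambda>0$, the minimizers have bounded means. Assertion 3 of Theorem 3.2 gives precompactness, and the two bounds above give the remaining claims. ∎

*Theorem 4.2.* Here $R=TV_1+\bar\tau B$. Let $u$ solve (12), and put $e=u-\Pi_ku$. A Haar function $\psi$ of level $l$ has mean zero, $L^1$ norm $2^{-l}$, and support of diameter $\sqrt2\,2^{-l}$. Hence $\|A\psi\|\le C4^{-l}$, and so $\|Ae\|\le C4^{-k}B(e)$.

The image $v=\Pi_ku+LAe$ satisfies $Av=Au$. Using (7), the identity $B(u)=B(\Pi_ku)+B(e)$, and the finite dimension of $V_{k_0}$, we get

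$$R(v)\le R(u)-\big(\bar\tau-C'(1+\bar\tau)4^{-k}\big)B(e),$$

where $C'$ depends only on $\Omega$. If $4^k\ge2C'(1+1/\bar\tau)$, minimality of $u$ forces $B(e)=0$. That is, $u\in V_k$. ∎
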